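# Pessimism for Offline Linear Contextual Bandits when the Basis Must Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_\infty$ pessimism rule of Li, Ma and Srebro has the dimension-free suboptimality $\tilde O(\Lambda/\sqrt n)$ when the optimal policy's mean feature has $\ell_1$ norm at most $\Lambda$ in a basis determined by the *sample* covariance. We show that no learning rule has this guarantee in terms of the *population* covariance. Given $n\gtrsim d$ samples from an unknown subgaussian design, the minimax rate is $\Lambda(1/\sqrt n+d/n)$, up to log factors. The second term is the cost of learning the basis. It persists under every rule for rotating the basis, and for every dictionary of polynomial size that is competitive with $\ell_2$ pessimism. It can, however, be paid with unlabeled data. We determine the minimax rate in terms of both sample sizes for every $\ell_q$-constrained class with $q\le2$, and attain it with a single rule.

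## 1 Introduction

In offline learning, a policy must be chosen from logged data that may cover some actions poorly. Pessimistic rules deal with this by maximizing a lower confidence bound on the value, so that their suboptimality depends only on how well the optimal policy is covered [2–5].

For linear contextual bandits in dimension $d$, Li, Ma and Srebro [1] showed that the shape of the confidence set matters. Let $x^\star$ be the mean feature of the optimal policy and $\Sigma_{\mathcal D}$ the sample covariance. Up to log factors, an $\ell_2$ confidence set gives suboptimality $\sqrt{d/n}\,\|\Sigma_{\mathcal D}^{-1/2}x^\star\|_2$. Their $\ell_\infty$ rule, called PUNC, gives $\sqrt{1/n}\,\|\Sigma_{\mathcal D}^{-1/2}x^\star\|_1$, which can be smaller by a factor of $\sqrt d$.

These bounds condition on the design. To obtain a sample complexity, one needs a bound in terms of the covariance $\Sigma$ of the behavior distribution. For $\ell_2$ this is immediate once $\Sigma_{\mathcal D}\succeq\Sigma/2$. For $\ell_1$ it is done in [1] only for tabular problems, where both matrices are diagonal. In general the $\ell_1$ norm refers to the columns of $\Sigma^{1/2}$, a basis that the learner does not know. We therefore ask:

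> *Does the dimension-free guarantee survive when the basis has to be learned from the data?*

Suppose that $N$ state-action pairs are observed, $n$ of them with rewards, and that $\|\Sigma^{-1/2}x^\star\|_q\le\Lambda$ for some $q\in[1,2]$. For $N\gtrsim d$ and $n\gtrsim\log d$, we show that the minimax suboptimality is, up to log factors,

$$\frac{\Lambda}{\sqrt n}\left(m^{1/p}+\sqrt{\frac{dm}{N}}\right),\qquad m=\min\{n,d\},\quad \frac1p+\frac1q=1. \tag{1}$$

Without unlabeled data, the rate for $q=1$ is thus $\Lambda(1/\sqrt n+d/n)$. The advantage over $\ell_2$ is absent at $n\asymp d$ and is complete only at $n\approx d^2$.

### Roadmap

Section 3 bounds the effect of sampling on the basis, with no dependence on the condition number of $\Sigma$. It then builds a pessimistic rule that attains (1) without knowing $q$ or $\Lambda$. Section 4 proves the matching lower bound. It then considers whether a better basis would help, since $\Sigma^{1/2}$ is only one of many possible choices.

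Our contributions are as follows.

- We give one rule that attains (1) for all $q\in[1,2]$, including when $n\ll d$ and least squares is undefined (Theorem 1).
- We show that (1) is optimal (Theorem 2). Hence knowing $\Sigma$ reduces the sample complexity of the $\ell_1$ class from $\Omega(d)$ to $O(\log d)$, although it does not change the rate for the $\ell_2$ class.
- We show that the extra term remains, up to log factors, for every choice of basis and every competitive dictionary of polynomial size (Theorem 3).

## 2 Problem setup

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be a known feature mapping and $\rho$ a known test distribution over states. The pairs $(s_i,a_i)_{i\le N}$ are drawn i.i.d. from an unknown behavior distribution $\mu$, and $\phi_i=\phi(s_i,a_i)$. For $i\le n\le N$ we also observe $r_i=\langle\phi_i,\theta^\star\rangle+\eta_i$. The samples are independent, and $\eta_i$ is centered and 1-subgaussian given $(s_i,a_i)$. The usual offline problem has $N=n$.

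Let $\Sigma=\mathbb E\,\phi_i\phi_i^\top\succ0$ and $\psi_i=\Sigma^{-1/2}\phi_i$. We assume that $\|\theta^\star\|_\Sigma\le1$, and that $\langle\psi_i,v\rangle$ has subgaussian norm at most $2$ for every unit vector $v$. This includes all centered Gaussian designs. Replacing $2$ by a larger number changes only the constants.

A policy $\pi$ has mean feature $x_\pi=\mathbb E_{s\sim\rho}\,\phi(s,\pi(s))$ and value $V(\pi)=\langle x_\pi,\theta^\star\rangle$. We write $\pi^\star$ for an optimal policy and $x^\star=x_{\pi^\star}$. The population complexity is

$$\mathfrak C_q=\|\Sigma^{-1/2}x^\star\|_q ,$$

and $\mathsf{CB}_q(\Lambda)$ is the class of instances with $\mathfrak C_q\le\Lambda$.

For a class $\mathcal C$, the minimax suboptimality $\mathcal R_\delta(\mathcal C)$ is the infimum of all $\varepsilon$ for which some rule $\hat\pi$ satisfies $\mathbb P[V(\pi^\star)-V(\hat\pi)\le\varepsilon]\ge1-\delta$ on every instance in $\mathcal C$. The rule sees $\rho$ and the data, and may be randomized.

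**Notation.** Throughout,

$$m=\min\{n,d\},\qquad \omega=\sqrt{\frac{dm}{nN}},\qquad \frac1p+\frac1q=1 .$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|x\|_A=(x^\top Ax)^{1/2}$, and $B_p$ for the unit $\ell_p$ ball. The letters $c,C$ denote positive absolute constants, which $\lesssim$ and $\asymp$ hide. We assume $d\ge C$. The value $N=\infty$ means that $\Sigma$ is known.

## 3 Offline learning with an estimated basis

Given a confidence set $\Theta$, the pessimistic rule is $\hat\pi_\Theta=\arg\max_\pi\inf_{\theta\in\Theta}\langle x_\pi,\theta\rangle$. If $\theta^\star\in\Theta$, then $V(\hat\pi_\Theta)\ge\inf_{\theta\in\Theta}\langle x^\star,\theta\rangle$. As in [1], this gives

$$V(\pi^\star)-V(\hat\pi_\Theta)\le\sup_{\theta\in\Theta}\langle x^\star,\theta^\star-\theta\rangle. \tag{2}$$

### 3.1 How far the basis moves

If $x^\star$ has coordinates $z=\Sigma^{-1/2}x^\star$ in the population basis, its coordinates in an estimated basis are $\hat\Sigma^{-1/2}\Sigma^{1/2}z$. Define

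$$\kappa=\min\Big\{\log d,\ \sqrt{\log(1/\delta)}+\sqrt{d/N}\,\log^3d\Big\}.$$

For fixed $\delta$, this is $O(1)$ once $N\ge d\log^6d$.

**Lemma 1.** *Let $\hat\Sigma$ be the sample covariance of $N\ge Cd$ features, and let $e^{-d}\le\delta\le1/2$. For any fixed $z$, with probability at least $1-\delta/2$,*

$$|\hat\Sigma^{-1/2}\Sigma^{1/2}z-z|\lesssim\kappa\sqrt{d/N}\,|z| .$$

See Appendix B.1 for the proof. The factor $\log d$ is of the kind found by Mathias [9] for relative perturbations of the square root. We remove it for a fixed vector by a second-order expansion.

### 3.2 Building the confidence set

Let $n_0=\lfloor n/2\rfloor$, and let $\hat\Sigma$ be the sample covariance of $(\phi_i)_{n_0<i\le N}$. From the first $n_0$ samples we form two centers, using a large constant $C_0$.

- If $n\ge C_0d$, both $\hat\theta$ and $\tilde\theta$ are the least-squares estimate.
- If $n<C_0d$, then $\hat\theta=\hat\Sigma^{-1}\frac1{n_0}\sum_{i\le n_0}\phi_ir_i$ and $\tilde\theta=0$.

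For a large constant $C_1$, set $\beta_\infty=C_1\sqrt{\log(d/\delta)/n}$, $\beta_2=C_1\sqrt{m/n}$ and $\gamma=C_1\omega$. The confidence set is

$$\Theta=\Big\{\theta:\ \hat\Sigma^{1/2}(\theta-\hat\theta)\in\beta_\infty B_\infty+\gamma B_2,\quad \hat\Sigma^{1/2}(\theta-\tilde\theta)\in\beta_2B_2\Big\}.$$

**Lemma 2.** *Let $e^{-d}\le\delta\le1/2$, $n\ge C\log(d/\delta)$ and $N\ge Cd$. Then $\theta^\star\in\Theta$ with probability at least $1-\delta/2$.*

The proof is in Appendix B.2. The two lemmas give our upper bound.

**Theorem 1.** *Under the conditions of Lemma 2, with probability at least $1-\delta$, for all $q\in[1,2]$,*

$$V(\pi^\star)-V(\hat\pi_\Theta)\lesssim\left(m^{1/p}\sqrt{\frac{\log(d/\delta)}n}+\kappa\,\omega\right)\mathfrak C_q .$$

*Proof.* Work on the events of the two lemmas, applying Lemma 1 to the $N-n_0\ge N/2$ features that define $\hat\Sigma$. Put $z=\Sigma^{-1/2}x^\star$ and $F=\hat\Sigma^{-1/2}\Sigma^{1/2}$.

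For $\theta\in\Theta$, the vector $\Delta=\hat\Sigma^{1/2}(\theta^\star-\theta)$ has $|\Delta|\le2\beta_2$. It also splits as $\Delta_1+\Delta_2$, with $\|\Delta_1\|_\infty\le2\beta_\infty$ and $|\Delta_2|\le2\gamma$. Since $\gamma\le\beta_2$, we have $|\Delta_1|\le4\beta_2$, and so $\|\Delta_1\|_p\le4\beta_\infty^{1-2/p}\beta_2^{2/p}$. Therefore

$$\langle x^\star,\theta^\star-\theta\rangle=\langle Fz,\Delta\rangle\le4\beta_\infty^{1-2/p}\beta_2^{2/p}\|z\|_q+2\gamma|z|+2\beta_2|Fz-z| .$$

Now use (2), Lemma 1 and $|z|\le\|z\|_q$. ∎

### 3.3 Connections to prior learning rules

**Connection to PUNC.** Take $N=n\ge Cd$. Lemma 1 gives

$$\|\Sigma_{\mathcal D}^{-1/2}x^\star\|_1\le\mathfrak C_1+C\kappa\,\frac d{\sqrt n}\,\mathfrak C_2 .$$

By Theorem 1 of [1], the suboptimality of PUNC is $O(\sqrt{\log(d/\delta)/n})$ times the left side. So PUNC also attains (1) in this case, up to log factors. It cannot use unlabeled data, and it requires $n\ge d$.

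**Connection to tabular lower confidence bounds.** In a tabular problem, $\hat\Sigma^{-1/2}\Sigma^{1/2}$ is diagonal. Sampling rescales the basis vectors but does not turn them. This is why no such term appears in the tabular bounds of [1, 2].

## 4 Can the cost of learning the basis be avoided?

Our lower bounds use Gaussian designs, standard Gaussian noise and one feature mapping:

$$\mathcal S=\mathbb R^d\times[0,\infty),\qquad\mathcal A=\mathbb S^{d-1},\qquad\phi((y,t),a)=y+ta. \tag{3}$$

A state is a sphere with center $y$ and radius $t$, and an action picks a point on it.

### 4.1 Minimax lower bound for constrained instances

**Theorem 2.** *For the feature mapping (3), let $\Lambda>0$, $q\in[1,2]$, $\delta\le1/2$, $n\ge C\log d$ and $N\ge d$. Then*

$$\mathcal R_\delta(\mathsf{CB}_q(\Lambda))\gtrsim\Lambda\left(\frac{m^{1/p}+\sqrt{\log d}}{\sqrt n}+\omega\right).$$

The proof is in Appendix C. The term $\omega$ comes from tilting one basis vector by $\sqrt{d/N}$ in a direction that neither the features nor the rewards reveal.

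Theorems 1 and 2 establish (1). For $q=1$ they match up to constants: if $\delta$ is fixed, $n\ge C\log(d/\delta)$ and $N\ge d\log^6d$, then

$$\mathcal R_\delta(\mathsf{CB}_1(\Lambda))\asymp\Lambda\left(\sqrt{\frac{\log d}n}+\sqrt{\frac{d\min\{n,d\}}{nN}}\right).$$

### 4.2 The value of knowing the behavior distribution

The table gives the number of samples that is necessary and sufficient for suboptimality $\varepsilon\le c\Lambda$, up to log factors. For sample sizes below the range of Theorem 2, necessity follows because discarding data cannot help.

| | $\Sigma$ known | $\Sigma$ unknown, $N=n$ |
|---|---|---|
| $\mathsf{CB}_2(\Lambda)$ | $d\Lambda^2/\varepsilon^2$ | $d\Lambda^2/\varepsilon^2$ |
| $\mathsf{CB}_1(\Lambda)$ | $\Lambda^2/\varepsilon^2$ | $\Lambda^2/\varepsilon^2+d\Lambda/\varepsilon$ |

Without unlabeled data, all classes $\mathsf{CB}_q(\Lambda)$ with $Cd\le n\le d^{2/q}$ have the same rate $\Lambda d/n$, up to log factors. With unlabeled data, the $\ell_1$ class has its dimension-free rate exactly when $N\gtrsim d\min\{n,d\}$, again up to log factors. For constant $\Lambda/\varepsilon$, it suffices to have $O(\log d)$ rewards and $O(d\log^2d)$ unlabeled pairs.

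### 4.3 A better basis?

The paper [1] observes that $\mathfrak C_1$ involves an arbitrary rotation. One might hope to use this freedom to choose a basis that is easier to learn. For example, one could round $\Sigma$ to a grid so that the basis is locally constant, or combine many bases. The next definition includes these options.

**Definition 1.** A *dictionary rule* $\mathcal B$ of size $M$ and distortion $K\ge1$ is a Borel map from positive definite matrices $\Sigma$ to vectors $b_1,\dots,b_M$ such that

1. $\|b_j\|_{\Sigma^{-1}}\le1$ for all $j$;
2. $\|x\|_{\mathcal B,\Sigma}:=\min\{\|w\|_1:x=\sum_jw_jb_j\}\le K\sqrt d\,\|x\|_{\Sigma^{-1}}$ for all $x$.

We write $\mathsf{CB}_{\mathcal B}(\Lambda)$ for the class of instances with $\|x^\star\|_{\mathcal B,\Sigma}\le\Lambda$.

These two conditions are the properties that make PUNC attractive. By the first, each $\langle b_j,\theta^\star\rangle$ can be estimated at rate $1/\sqrt n$ when $\Sigma$ is known. Then (2) gives suboptimality of order $\sqrt{\log(M)/n}\,\|x^\star\|_{\mathcal B,\Sigma}$. By the second, this exceeds the $\ell_2$ guarantee by at most a factor of order $K\sqrt{\log M}$.

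The columns of any matrix $W$ with $WW^\top=\Sigma$ give $M=d$ and $K=1$. This covers the principal root, Cholesky factors, principal components and every rotation that depends on $\Sigma$. If only $\Sigma/K^2\preceq WW^\top\preceq\Sigma$, the distortion is at most $K$. No continuity in $\Sigma$ is assumed.

**Theorem 3.** *For the feature mapping (3), let $\Lambda>0$, $n\ge1$, $N\ge d$ and $\delta\le c/\log d$. Every dictionary rule of size $M$ and distortion $K$ satisfies*

$$\mathcal R_\delta(\mathsf{CB}_{\mathcal B}(\Lambda))\gtrsim\frac{\Lambda\,\omega}{K^3(\log M)^{3/2}\log d}.$$

Thus, among dictionaries of polynomial size and polylogarithmic distortion, the principal square root is already the easiest to learn, up to log factors. The bound applies to every learning rule, whether or not it is pessimistic.

The proof is in Appendix D. We cannot tilt a chosen basis vector as in Theorem 2, because the dictionary may respond to a change in $\Sigma$ in any way. Instead we draw $\Sigma$ at random and show that some dictionary element is correlated with the draw. A successful learning rule, run on simulated rewards at many scales, would confine this element to a set of small entropy that depends only on the features. The posterior of $\Sigma$ is too spread out for such a set to exist.

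### 4.4 Comparisons with prior lower bounds

**Comparison with fixed-design bounds.** The lower bound $\Lambda d^{1/p}/\sqrt n$ of [1] constrains the empirical complexity, and there is no conflict between that setting and ours. Maiti, Xu and Jamieson [6] and Chandak et al. [7] characterize fixed-design simple regret for arbitrary action sets through Gaussian width. In these results the geometry that measures coverage is known to the learner, so $\omega$ does not arise.

**Comparison with known behavior policies.** Di et al. [8] characterize convex offline bandits by a local entropy, with the behavior policy fixed and known. Theorem 2 shows that for classes defined by $\ell_1$ coverage, this assumption changes the sample complexity exponentially.

## 5 Conclusion

We determined the minimax rate for $\ell_q$-constrained offline linear contextual bandits under an unknown subgaussian design. The gain from $\ell_\infty$ pessimism is dimension-free in the number of rewards, but not in the total number of samples. No change of basis alters this.

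Some questions remain.

- *Log factors.* For $q=1$ our bounds match up to constants when $N\ge d\log^6d$, and within $\log d$ for smaller $N\ge Cd$. We do not know the optimal dependence on $K$, $M$ and $\delta$ in Theorem 3.
- *Structured designs.* Diagonal covariances incur no cost for the basis, while unrestricted ones incur $\omega$. Sparse and banded covariances may lie in between.

## A Additional literature

A gap between known and unknown design covariance also occurs in confidence intervals for sparse regression [10, 11]. Perturbing one row and column of the covariance, as in Appendix C, is a standard device there.

Several tools in our proofs come from elsewhere. The dyadic bound in Appendix B.1 is the classical estimate for triangular truncation [15]. In Appendix D, correlating a function of the parameter with a score is modeled on fingerprinting arguments from differential privacy [12, 13]. The passage from local packings to global entropy follows [14].

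## B Proofs for Section 3

We use the following fact [16, Theorem 5.39]. If $e^{-d}\le\delta\le1/2$ and $k\ge Cd$, then with probability at least $1-\delta/8$,

$$\Big\|\frac1k\sum_{i\le k}\psi_i\psi_i^\top-I\Big\|\le C'\sqrt{d/k}\le\frac12. \tag{4}$$

### B.1 Proof of Lemma 1

**Step 1: a Schur multiplier.** Let $D\succ0$ have eigenvalues $\lambda_i$. Let $\mathcal M_D$ multiply the $(i,j)$ entry of a matrix, written in an eigenbasis of $D$, by $\lambda_i/(\lambda_i+\lambda_j)$. Comparing entries shows that

$$YD\text{ symmetric}\quad\Longrightarrow\quad Y=\mathcal M_D(Y+Y^\top). \tag{5}$$

We claim that $\|\mathcal M_D(H)\|\le\ell\|H\|$ for all $H$, where $\ell=\lceil\log_2(2d)\rceil$.

Let $\xi>0$ be random with $\mathbb P[\xi>x]=1/(1+x)$. Then $\lambda_i/(\lambda_i+\lambda_j)=\mathbb P[\lambda_j<\xi\lambda_i]$. So it suffices to treat the mask $\mathbf 1\{\lambda_j<\xi\lambda_i\}$ for fixed $\xi$.

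Replace the numbers $\lambda_j$ and $\xi\lambda_i$ by their ranks, written with $\ell$ bits. Split the mask according to the first bit at which the two ranks differ. Each of the $\ell$ pieces is a union of rectangles, one for each common prefix, with disjoint rows and disjoint columns. Such a mask does not increase the operator norm, which proves the claim.

**Step 2: a uniform bound.** Let $E=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$ and $\eta=\|E\|$, and assume (4). For $t\in[0,1]$, put

$$\Sigma_t=(1-t)\Sigma+t\hat\Sigma,\qquad F_t=\Sigma_t^{-1/2}\Sigma^{1/2},\qquad Y_t=\dot F_tF_t^{-1}.$$

Then $F_t^\top F_t=(I+tE)^{-1}$, so $\|F_t\|\le\sqrt2$. Differentiating this identity gives $Y_t+Y_t^\top=-F_tEF_t^\top$. Moreover $Y_t\Sigma_t^{-1/2}=\frac{d}{dt}\Sigma_t^{-1/2}$ is symmetric. Step 1 now gives $\|Y_t\|\le2\ell\eta$. Integrating, the matrix $X=F_1-I$ satisfies

$$\|X\|\le3\ell\eta .$$

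This proves the lemma with the factor $\log d$.

**Step 3: the first-order term.** The matrix $X\Sigma^{-1/2}=\hat\Sigma^{-1/2}-\Sigma^{-1/2}$ is symmetric, and

$$X+X^\top=-E+E^2(I+E)^{-1}-X^\top X .$$

Write $\mathcal M=\mathcal M_{\Sigma^{-1/2}}$. By (5) and Step 2,

$$\|X+\mathcal M(E)\|\le\ell(2\eta^2+9\ell^2\eta^2)\lesssim\frac{d\log^3d}N. \tag{6}$$

In an eigenbasis of $\Sigma$, the $k$th coordinate of $\mathcal M(E)z$ is $e_k^\top Ez^{(k)}$, for a deterministic vector $z^{(k)}$ with $|z^{(k)}|\le|z|$. This is an average of $N$ independent centered variables with subexponential norm $O(|z|)$.

Take $s=\log(8/\delta)$, so that $2\le s\lesssim N$. By Bernstein's inequality, each coordinate has $L^s$ norm $O(\sqrt{s/N}\,|z|)$. By the triangle inequality in $L^{s/2}$, the variable $|\mathcal M(E)z|$ has $L^s$ norm $O(\sqrt{ds/N}\,|z|)$. It exceeds $e$ times its $L^s$ norm with probability at most $\delta/8$. Together with (6), this gives the second factor in the definition of $\kappa$. ∎

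### B.2 Proof of Lemma 2

Condition on $\hat\Sigma$, which is independent of the first $n_0$ samples, and assume that it satisfies (4). Put $F=\hat\Sigma^{-1/2}\Sigma^{1/2}$ and $\vartheta=\hat\Sigma^{1/2}\theta^\star$. Then $\|F\|\le\sqrt2$, $\|FF^\top-I\|\lesssim\sqrt{d/N}$ and $|\vartheta|\le2$.

**Case $n\ge C_0d$.** By (4), we may assume $\sum_{i\le n_0}\phi_i\phi_i^\top\succeq n_0\Sigma/2\succeq n_0\hat\Sigma/3$. Given the state-action pairs, the vector $\hat\Sigma^{1/2}(\hat\theta-\theta^\star)$ is then centered and $O(1/n)$-subgaussian in every unit direction. A union bound over the coordinates shows that its $\ell_\infty$ norm is at most $\beta_\infty$. A union bound over a $1/2$-net of the sphere shows that its $\ell_2$ norm is at most $\beta_2$. Each bound fails with probability at most $\delta/8$.

**Case $n<C_0d$.** Here $m/n\ge1/C_0$, so $|\vartheta|\le2\le\beta_2$. The vector $\hat\Sigma^{1/2}\hat\theta$ is the average of the vectors $F\psi_ir_i$. These have mean $FF^\top\vartheta$. Their coordinates are products of two $O(1)$-subgaussian variables, and so are subexponential.

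Since $n\ge C\log(d/\delta)$, Bernstein's inequality puts the average within $\beta_\infty$ of its mean in $\ell_\infty$, with probability at least $1-\delta/4$. Finally, $|FF^\top\vartheta-\vartheta|\lesssim\sqrt{d/N}\lesssim\omega$, so this bias lies in $\gamma B_2$. ∎

## C Proof of Theorem 2

We first record three facts that are used in both lower bounds.

*Designs.* To obtain $\phi_i\sim\mathcal N(0,\Sigma)$, let $\mu$ draw the state $(y,0)$ with $y\sim\mathcal N(0,\Sigma)$ and play a fixed action.

*Loss.* Let $\rho$ be a point mass at $(y,t)$ with $t>0$. Then $x^\star=y+t\theta^\star/|\theta^\star|$, and the point $\hat x=y+ta$ has suboptimality

$$\frac{|\theta^\star|}{2t}\,|\hat x-x^\star|^2. \tag{7}$$

Scaling the test state scales $x^\star$ and the suboptimality equally, and leaves the data unchanged. So it is enough to treat one value of $\Lambda$.

*Fano's inequality.* Suppose that $J$ distributions have pairwise KL divergences at most $D$, and that some test identifies each with probability at least $1/2$. Then

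$$\log J\le2D+2\log2. \tag{8}$$

Now take $\Lambda=1$. Each construction below has a fixed test state $(y,t)$ and $\theta^\star=\lambda v$, where $v$ ranges over a $1/2$-separated set of unit vectors. By (7), suboptimality below $t\lambda/32$ identifies $v$. Whenever (8) fails, we conclude that $\mathcal R_\delta\ge t\lambda/32$. Let $c_1$ be a small constant, so that $\|\theta^\star\|_\Sigma\le1$ in every case.

**The term $\omega$.** Let $v$ range over $e^{cd}$ separated unit vectors orthogonal to $e_1$. Set

$$y=e_1,\qquad t=c_1\sqrt{d/N},\qquad\lambda=c_1\sqrt{m/n},\qquad\Sigma_v^{1/2}=I+t(ve_1^\top+e_1v^\top).$$

Then $x^\star=e_1+tv=\Sigma_v^{1/2}e_1$, so $\mathfrak C_q=1$. The matrices $\Sigma_v$ have eigenvalues in $[1/4,9/4]$ and lie within $O(t)$ of each other in Frobenius norm. The pairwise KL divergences are therefore at most $C(Nt^2+n\lambda^2)\le2Cc_1^2d$. For small $c_1$, (8) fails, and $t\lambda=c_1^2\omega$.

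**The term $m^{1/p}/\sqrt n$.** Take $\Sigma=I$ and $y=0$. By the Varshamov–Gilbert bound, we can let $v$ range over $e^{cm}$ separated vectors in $\{\pm m^{-1/2}\}^m\times\{0\}^{d-m}$. Set $t=m^{1/2-1/q}$ and $\lambda=c_1\sqrt{m/n}$. Then $\mathfrak C_q=1$, the divergences are at most $2c_1^2m$, and $t\lambda=c_1m^{1/p}/\sqrt n$.

**The term $\sqrt{\log(d)/n}$.** Take $\Sigma=I$, $y=0$, $t=1$ and $\lambda=c_1\sqrt{\log(d)/n}$, with $v\in\{e_1,\dots,e_d\}$. Then $\mathfrak C_q=1$ and the divergences equal $c_1^2\log d$, so (8) fails again. ∎

## D Proof of Theorem 3

Take $\Lambda=7$. Suppose that some rule has suboptimality at most $\varepsilon>0$, with probability at least $1-\delta$, on every instance in $\mathsf{CB}_{\mathcal B}(7)$. For a large constant $C_2$, put

$$\tau=C_2K\sqrt{\log M},\qquad\alpha=\frac\tau{\sqrt d},\qquad\lambda=\frac1{12\tau}\sqrt{\frac mn},\qquad r_\star=\frac{8\varepsilon}\lambda .$$

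**Construction of the design.** Split each $x\in\mathbb R^d$ as $(x',x'')$, with blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $G$ be a $\lceil d/2\rceil\times\lfloor d/2\rfloor$ matrix of independent standard Gaussians. With independent $\zeta_i\sim\mathcal N(0,I_d)$, set

$$\phi_i=(\zeta_i',\ \zeta_i''+\alpha G\zeta_i').$$

Given $G$, these features are i.i.d. Gaussian. Their covariance $\Sigma_G$ has upper left block $I$, and

$$\|b\|_{\Sigma_G^{-1}}^2=|b'|^2+|b''-\alpha Gb'|^2. \tag{9}$$

Call $G$ *good* if $\|G\|\le2\sqrt d$ and $\|G\|_F^2\ge d^2/8$. In that case $\|\Sigma_G\|\le9\tau^2$.

Let $Z=(\phi_i)_{i\le N}$, and let $\Phi$ be the matrix with rows $\phi_1,\dots,\phi_n$. Call $Z$ *good* if

$$\Big\|\sum_{i\le N}\phi_i'\phi_i'^\top\Big\|\le9N\qquad\text{and}\qquad\|\Phi\|\le9\tau\sqrt{n+d}.$$

By the standard norm bounds for Gaussian matrices, $G$ and $Z$ are both good with probability at least $1-Ce^{-cd}$. Since $(n+d)m\le2nd$, a good $Z$ satisfies $\lambda\|\Phi\|\le2\sqrt d$.

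### Step 1: a dictionary element that is correlated with $G$

**Lemma 3.** *For every good $G$ there is a unit vector $u=u(G)$, Borel in $G$, with*

$$\|u\|_{\mathcal B,\Sigma_G}\le1\qquad\text{and}\qquad\langle u'',Gu'\rangle\ge\frac{\sqrt d}{5\tau}.$$

*Proof.* Apply the second condition of Definition 1 to $x=\Sigma_G\xi$, and take the inner product with $\xi$. This gives

$$\max_j|\langle b_j,\xi\rangle|\ge\frac{\|\xi\|_{\Sigma_G}}{K\sqrt d}\qquad\text{for all }\xi .$$

Take $\xi=(G^\top g,0)$ with $g$ standard Gaussian, so that $\|\xi\|_{\Sigma_G}=|G^\top g|$. Squaring and averaging over $g$,

$$\frac{\|G\|_F^2}{K^2d}\le\mathbb E\max_j\langle Gb_j',g\rangle^2\le C\log M\cdot\max_j|Gb_j'|^2 .$$

Let $b$ be the first dictionary element attaining the last maximum, and let $f=\alpha Gb'$. If $C_2$ is large enough, then $|f|\ge2$.

By (9) and the first condition of Definition 1, $|b-(0,f)|\le1$. Hence $1\le|b|\le\frac32|f|$ and $\langle b'',f\rangle\ge|f|^2/2$. The vector $u=b/|b|$ therefore has $\|u\|_{\mathcal B,\Sigma_G}\le1$, and

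$$\langle u'',Gu'\rangle=\frac{\langle b'',f\rangle}{\alpha|b|^2}\ge\frac2{9\alpha}\ge\frac{\sqrt d}{5\tau}. \qquad∎$$

### Step 2: the learning rule confines $u$ to a small set

**Lemma 4.** *There is a set $T(Z)\subseteq\mathbb S^{d-1}$, depending only on $Z$, with the following properties.*

1. *For good $G$, we have $\mathbb P[u(G)\in T(Z)\mid G]\ge0.9$.*
2. *For good $Z$ and $1\le k\le k_0:=\lceil\log_2d\rceil$, the set $T(Z)$ can be covered by $\exp(C(k+4^kdr_\star^2))$ balls of radius $2^{1-k}$.*

*Proof.* Fix a scale $r\in(0,1)$ and put $h=r^2/r_\star$. For each unit vector $v$ we define a *probe*, consisting of a test state $(y,t)$ and a parameter

$$\theta=\frac\lambda h(\sigma v-y).$$

If $h\ge1$, take $y=0$, $t=1$ and $\sigma=1$. If $h<1$, draw $g\sim\mathcal N(0,I_d)$ independently of everything else, and take

$$y=v+\frac{hg}{\sqrt d},\qquad t=4h,\qquad\sigma=\langle v,y\rangle+\sqrt{t^2-\min\{\operatorname{dist}(y,\mathbb Rv),\,t/2\}^2}.$$

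Run the rule on this test state, the features $Z$, and rewards drawn from $\mathcal N(\Phi\theta,I_n)$. Let $\hat x$ be the point it selects, and let $\hat v=\hat x/|\hat x|$ (any fixed unit vector if $\hat x=0$). Define

$$T_r(Z)=\big\{v:\ \mathbb P[\,|\hat v-v|\le r\,]\ge1/2\big\},\qquad T(Z)=\bigcap_{k=1}^{k_0}T_{2^{-k}}(Z).$$

The probability here is over $g$, the reward noise and the rule's randomness, with $Z$ held fixed. In particular, the definition does not involve $G$.

*Proof of property 1.* Fix a good $G$ and take $v=u(G)$. When $h<1$, fix $g$ with $|g|\le2\sqrt d$; this excludes probability at most $e^{-d/2}$. Then $|v-y|\le t/2$, and $\sigma v$ is the point where the ray through $v$ leaves the ball with center $y$ and radius $t$. So for both kinds of probe,

$$|\sigma v-y|=t\qquad\text{and}\qquad1\le\sigma\le7 .$$

It follows that $x^\star=\sigma v$, that $\|x^\star\|_{\mathcal B,\Sigma_G}\le7$, and that $\|\theta\|_{\Sigma_G}\le3\tau\cdot4\lambda\le1$. The probe is therefore an instance in $\mathsf{CB}_{\mathcal B}(7)$. It is determined by $(G,g)$, and given $(G,g)$ the features are i.i.d. $\mathcal N(0,\Sigma_G)$, so the rule's guarantee applies.

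By (7), with probability at least $1-\delta$ we have $\frac\lambda{2h}|\hat x-\sigma v|^2\le\varepsilon$. On this event,

$$|\hat v-v|\le\frac{2|\hat x-\sigma v|}\sigma\le\sqrt{8h\varepsilon/\lambda}=r .$$

Markov's inequality gives $\mathbb P[u\notin T_r(Z)\mid G]\le2(\delta+e^{-d/2})$. Since $\delta\le c/\log d$, a union bound over the $k_0$ scales proves property 1.

*Proof of property 2.* Fix a good $Z$. Let $Q_v$ be the joint law of the test state and the rewards under the probe for $v$. We claim that

$$\mathrm{KL}(Q_v\,\|\,Q_w)\le\frac{Cd}{h^2}|v-w|^2. \tag{10}$$

For $h\ge1$ this follows from $\lambda\|\Phi\|\le2\sqrt d$.

For $h<1$, the center $y$ contributes $d|v-w|^2/(2h^2)$. Now fix $y$. On the unit sphere, both $\langle v,y\rangle$ and $\operatorname{dist}(y,\mathbb Rv)$ are $|y|$-Lipschitz in $v$. The function $x\mapsto\sqrt{t^2-x^2}$ is 1-Lipschitz on $[0,t/2]$, and $|\sigma|\le|y|+4$. Hence $v\mapsto\sigma v$ is $(3|y|+4)$-Lipschitz. The rewards therefore contribute at most

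$$\frac{\lambda^2\|\Phi\|^2}{2h^2}\,\mathbb E(3|y|+4)^2\,|v-w|^2 .$$

Since $\mathbb E|y|^2\le2$, the chain rule for KL divergence gives (10).

Now take $J$ points of $T_r(Z)$ that lie in a ball of radius $4r$ and are more than $2r$ apart. Choosing the point nearest to $\hat v$ identifies each of them with probability at least $1/2$. By (8) and (10),

$$\log J\le C(1+dr^2/h^2)=C(1+dr_\star^2/r^2).$$

A maximal separated set is a cover. So the part of $T_r(Z)$ in any ball of radius $4r$ is covered by $\exp(C(1+dr_\star^2/r^2))$ balls of radius $2r$. Start from one ball of radius $2$ and apply this with $r=2^{-1},\dots,2^{-k}$. Summing the logarithms proves property 2. ∎

### Step 3: the posterior is too spread out

Let $P=I+\alpha^2\sum_{i\le N}\phi_i'\phi_i'^\top$. Given $Z$, the rows of $G$ are independent Gaussian vectors with covariance $P^{-1}$, and

$$\mathbb E[G\mid Z]=\alpha\Big(\sum_{i\le N}\phi_i''\phi_i'^\top\Big)P^{-1}.$$

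Substituting $\phi_i''=\zeta_i''+\alpha G\zeta_i'$ gives two expressions for the same matrix:

$$S:=(G-\mathbb E[G\mid Z])\,P=G-\alpha\sum_{i\le N}\zeta_i''\zeta_i'^\top .$$

We use the second to bound $\langle u'',Su'\rangle$ from below, and the first to bound it from above. Put $\nu=\alpha\sqrt N$, and note that $\nu\ge1$.

*Lower bound.* Given a good $G$, the sum $\alpha\sum_i\langle u'',\zeta_i''\rangle\langle u',\zeta_i'\rangle$ is centered and has variance at most $\nu^2$. By Lemma 3 and Chebyshev's inequality, with conditional probability at least $0.99$,

$$\langle u'',Su'\rangle\ge\frac{\sqrt d}{5\tau}-10\nu. \tag{11}$$

*Upper bound.* Given a good $Z$, the rows of $S$ are independent $\mathcal N(0,P)$ vectors, and $\|P\|\le10\nu^2$. So $v\mapsto\langle v'',Sv'\rangle$ is a centered Gaussian process on the sphere, with standard deviations $O(\nu)$. Its increments have standard deviation $O(\nu|v-w|)$, because $\|v''v'^\top-w''w'^\top\|_F\le2|v-w|$.

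The set $T(Z)$ is fixed under this conditioning, and we may assume it is nonempty. Apply Dudley's entropy bound, using Lemma 4 for $k\le k_0$ and the volumetric covering bound $e^{Cdk}$ for $k>k_0$:

$$\begin{aligned}\mathbb E\Big[\sup_{v\in T(Z)}|\langle v'',Sv'\rangle|\ \Big|\ Z\Big]&\lesssim\nu\Big(1+\sum_{k\le k_0}2^{-k}\sqrt{k+4^kdr_\star^2}+\sum_{k>k_0}2^{-k}\sqrt{dk}\Big)\\&\lesssim\nu\big(1+r_\star\sqrt d\log d\big).\end{aligned}$$

By Markov's inequality, the supremum is at most $100$ times its expectation with conditional probability at least $0.99$.

With probability at least $0.88-Ce^{-cd}>0$, both $G$ and $Z$ are good, $u\in T(Z)$, and this upper bound holds together with (11). Dividing by $\nu$, we obtain

$$\frac d{\tau^2\sqrt N}\le C_3\big(1+r_\star\sqrt d\log d\big) \tag{12}$$

for an absolute constant $C_3$.

### Step 4: conclusion

Suppose first that $d/(\tau^2\sqrt N)\ge2C_3$. Then (12) gives $r_\star\gtrsim\sqrt{d/N}/(\tau^2\log d)$, and so

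$$\varepsilon=\frac{\lambda r_\star}8\gtrsim\frac\omega{\tau^3\log d}.$$

Otherwise $\omega\le d/\sqrt{nN}\le2C_3\tau^2/\sqrt n$, and a two-point argument suffices. Fix a good $G$ and the test state $(0,1)$, and take $\theta^\star=\pm u/(12\tau\sqrt n)$. Both instances lie in $\mathsf{CB}_{\mathcal B}(7)$. Their KL divergence is at most $1/8$, so their total variation distance is at most $1/4$.

The suboptimalities of any action on the two instances sum to $2|\theta^\star|$. Hence on one of them, the rule loses at least $|\theta^\star|$ with probability at least $3/8>\delta$. It follows that $\varepsilon\ge1/(12\tau\sqrt n)\gtrsim\omega/\tau^3$.

In both cases, substituting $\tau=C_2K\sqrt{\log M}$ and rescaling $\Lambda$ proves the theorem. ∎
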